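# Best Elastic Over-approximations of Quantified Data Automata over Ordered Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garg, Löding, Madhusudan and Neider showed that every quantified data automaton (QDA) has a most precise elastic over-approximation on *valuation words*. On *data words*, which represent program states, their construction can lose all information. We determine when the most precise elastic over-approximation of the data language is computable. Our classification covers every fixed lattice of order formulas, without constants or arithmetic, that contains all comparisons between its $k\ge2$ variables and is closed under conjunction. Computability holds exactly when the lattice satisfies a decidable condition that we call tameness. The same condition characterizes decidability of inclusion and of emptiness. For a class that includes the Cartesian lattice used in the original experiments, the approximation is computable in exponential time, and inclusion is decidable in polynomial space.

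## 1 Introduction

Quantified data automata were introduced by Garg, Löding, Madhusudan and Neider [1] to learn universally quantified invariants of arrays and lists. A learned automaton is made *elastic* before it is handed to a decision procedure. Their over-approximation theorem [1, Theorem 3] says that this step is optimal for words annotated with a valuation of the quantified variables.

An invariant, however, is a set of unannotated data words. Optimality for valuations ignores every fact that follows only by combining several valuations. In this paper we ask for the strongest elastic consequence of the invariant itself.

We work with *order lattices*. These are sets of Boolean combinations of comparisons between $k\ge2$ data values that contain all single comparisons and are closed under conjunction. The lattice, and hence $k$, is fixed. The automaton and its pointer variables form the input.

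**Optimal Over-approximation of Data Languages:** We define a decidable property of order lattices called *tameness*. For a QDA over a tame lattice, we compute an elastic QDA whose data language is the least elastic one containing that of the input. We also decide inclusion between data languages of QDAs, elastic or not.

For *strongly tame* lattices, the construction takes exponential time and inclusion takes polynomial space. The output can be exponentially large. Strongly tame lattices include the Cartesian lattice over $\{=,<,\le\}$ used in the experiments of [1], and extensions of it by several kinds of disjunctions.

**A Matching Impossibility Theorem:** Over every order lattice that is not tame, emptiness is undecidable and the best approximation is not computable, even without pointer variables. Our positive result therefore covers every order lattice for which such a result is possible.

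**Related Work:** The closest work is [1] and its extension to skinny trees by Garg, Madhusudan and Parlato [2]. The latter compares automata valuation by valuation, because inclusion of data languages is undecidable in general. It also defines the abstraction of a set of heaps as a meet of automata. The mere *existence* of a best approximation (Lemma 4) is an easy adaptation of these ideas. Our contribution concerns its computation.

Elasticity comes from the array property fragment [3] and from Strand [4]. Habermehl, Iosif and Vojnar [5] give a decidable array logic with successor and periodic guards and with difference constraints on values. Their result overlaps with the emptiness problem for Cartesian lattices, and it handles arithmetic, which we do not.

Bodirsky and Kára [6] classified order constraints by the complexity of solving a single finite instance. Our boundary is different. Betweenness is NP-complete in their setting but tame here, while $x=y\Rightarrow u=v$ is tractable there but not tame.

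The automaton in Theorem 1 uses the idea of the insertion encoding of permutations [7], which was extended to repeated values in [8]. We also use Ramsey's theorem, its Paris–Harrington strengthening [9], and two-counter machines [10].

## 2 Overview

**What Elastification Loses:** Consider the local description of sortedness, a simplified form of the running example of [1]:
$$\forall y_1,y_2.\ \mathit{succ}(y_1,y_2)\Rightarrow d(y_1)\le d(y_2).$$
Its natural QDA outputs $d(y_1)\le d(y_2)$ when $y_2$ immediately follows $y_1$, and *true* on all other valuations. Elastification joins the outputs of words that differ only in blanks, so its result accepts every data word. Yet sortedness is an elastic property: it suffices to replace $\mathit{succ}$ by the order on positions. Our construction returns exactly the sorted words.

**Simplifying the Data:** Cut an accepted word in two. The values of the two parts may be interleaved in a complicated way, but the automaton carries only one state across the cut. For tame lattices we show that a sufficiently complicated interleaving can always be simplified without losing acceptance. A finite automaton can then guess the order of the data.

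**When Simplification Fails:** Every failure of tameness lets a QDA force two sequences of values to advance together. Three such sequences suffice to simulate a two-counter machine.

## 3 Quantified Data Automata

We recall the model of [1]. Fix an infinite linear order $D$ and variables $Y=\{y_1,\dots,y_k\}$ with $k\ge2$. Only the relative order of finitely many values will matter, so we may take $D=\mathbb Q$.

For a finite set $PV$ of pointers, a *data word* is a word over $2^{PV}\times D$ in which each pointer occurs exactly once. Its *shape* is its projection to $2^{PV}$. A *valuation* maps $Y$ injectively to positions. We consider only words of length at least $k$, since shorter ones have no valuation and are accepted vacuously.

A data word annotated with a valuation is a *valuation word*. Erasing its data gives a *symbolic word*. The letter with no pointer and no variable is the *blank* $\underline b$.

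In data formulas we write $y$ for $d(y)$. A *literal* has the form $x<y$, $x\le y$, $x=y$ or $x\ne y$. An *order lattice* $\mathcal F$ is a set of Boolean combinations of literals over $Y$, taken up to equivalence, that contains *true*, *false* and all literals and is closed under conjunction. It is finite and is ordered by implication. The smallest one is the *Cartesian* lattice and the largest is the *Boolean* lattice.

A *type* is a total preorder on $Y$, viewed as an increasing sequence of classes. The data at a valuation determine a type, and the type determines which formulas hold.

A *QDA* $\mathcal A$ over $\mathcal F$ is a deterministic, possibly partial, finite automaton on symbolic words, with state set $Q$ and an output $f(q)\in\mathcal F$ for each state. It accepts a valuation word if its run exists and the data satisfy the output of the last state. These words form $L_v(\mathcal A)$. The *data language* $L(\mathcal A)$ consists of the data words all of whose valuations are accepted.

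A QDA is *elastic*, or an *EQDA*, if all its $\underline b$-transitions are self-loops. An EQDA $\mathcal E$ is a *best approximation* of a set $L$ of data words if $L\subseteq L(\mathcal E)$, and $L(\mathcal E)\subseteq L(\mathcal B)$ for every EQDA $\mathcal B$ with $L\subseteq L(\mathcal B)$. Here all automata use the same $PV$, $Y$ and $\mathcal F$.

The size $|\mathcal A|$ counts states, transitions and pointers. Constants and degrees of polynomials may depend on $\mathcal F$.

## 4 Tame Lattices

A *frame* consists of:

- a type $t$;
- disjoint nonempty *clusters* $C_1<\dots<C_m$, each a union of consecutive classes of $t$;
- a partition $C_c=X_c\uplus Z_c$ of each cluster, where a part may be empty.

A pair of variables is *crossing* if, for some $c$, one lies in $X_c$ and the other in $Z_c$. A *shuffle* is a type that orders all crossing pairs strictly and agrees with $t$ on all other pairs.

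For $\sigma\in\{+,-\}^m$, let $t^\sigma$ be the shuffle with $X_c<Z_c$ where $\sigma_c=+$, and $Z_c<X_c$ where $\sigma_c=-$. We write $t^+$ and $t^-$ when $\sigma$ is constant. The frame is a *$\varphi$-frame* if $t$, $t^+$ and $t^-$ all satisfy $\varphi$.

A *tie* is a class of $t$ that contains a crossing pair. To *open* a tie is to split it into its $X$-part and its $Z$-part, placed next to each other in either order. A set $U$ of ties of a $\varphi$-frame is *free* if every way of opening exactly the ties in $U$ gives a type satisfying $\varphi$. A single tie $J$ is free if $\{J\}$ is.

Consider the following conditions, each quantified over all $\varphi\in\mathcal F$ and all $\varphi$-frames.

- **(S)** Every shuffle satisfies $\varphi$.
- **(Lo)** Every tie in the lowest cluster is free.
- **(Hi)** Every tie in the highest cluster is free.

**Definition 1.** $\mathcal F$ is *tame* if it satisfies (S) and at least one of (Lo) and (Hi). It is *strongly tame* if it satisfies all three.

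There are finitely many frames, so both properties are decidable. Appendix A shows that Cartesian lattices are strongly tame and that Boolean lattices are not tame for $k\ge3$. It also shows that the two notions differ.

**Lemma 1.** *Suppose that $\mathcal F$ satisfies (S).*

1. *If $\mathcal F$ is strongly tame, every tie of every $\varphi$-frame with $\varphi\in\mathcal F$ is free.*
2. *If $\mathcal F$ is not tame then, possibly after reversing the data order, there are two frames for formulas of $\mathcal F$ as follows. In the first, a nonempty final segment of the ties of the highest cluster is not free. In the second, a nonempty final segment of the ties of the lowest cluster is not free.*

*Proof.* Call a frame *simple* if each cluster is a single tie. We claim that if (Lo) holds for simple frames, then every initial segment of a free set $U$ is free.

The empty segment is free. Let $V\subsetneq U$ be a free initial segment, and open $V$ in any way to obtain $t'$. Since $V$ and $U$ are free, $t'$ with the members of $U\setminus V$ as clusters is a simple $\varphi$-frame. Its lowest tie can therefore be opened in either way. The claim follows by induction. Symmetrically, (Hi) for simple frames makes final segments of free sets free.

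By (S), the set of all ties of a frame is free. Hence, if both (Lo) and (Hi) hold for simple frames, every single tie is free. This proves (1).

It also shows that in (2) one of the conditions fails for a simple frame. After reversing the order if necessary, it is (Hi), which gives the first frame. If (Lo) also fails for a simple frame, we have the second. Otherwise, take any frame with a non-free tie $J$ in $C_1$. By the claim, the set of ties of $C_1$ from $J$ upwards is not free. ∎

Frames arise from runs as follows. Fix $w\in L(\mathcal A)$ and a cut dividing $w$ into a left and a right part. For a valuation $v$, write $v(x)$ for the data value of $x$.

Valuations $v^1,\dots,v^h$ are *homogeneous* if they have the same left variables, the same state at the cut and the same output $\varphi$, and if the order type of the $2k$ values of $(v^i,v^j)$ is the same for all $i<j$. Each sequence $v^1(x),\dots,v^h(x)$ is then constant or strictly monotone. In the latter case we say that $x$ *moves*.

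**Lemma 2.** *Let $h\ge3$ valuations be homogeneous, with common type $t$, and suppose that some variable moves. There is a $\varphi$-frame on $t$ such that:*

1. *the clusters cover exactly the moving variables, and each cluster is partitioned into its left and right variables;*
2. *if $x,y$ are not in a common cluster, then for all $i,j$ the values $v^i(x),v^j(y)$ compare as $x,y$ do in $t$.*

*Proof.* Write $x\sim y$ if the comparison of $v^i(x)$ with $v^j(y)$ has different outcomes for $i<j$ and for $i>j$.

If $x\not\sim y$, then $v^2(x)$ compares alike with $v^1(y)$ and $v^3(y)$, and hence also with $v^2(y)$. So the outcome is that of $t$ for all $i,j$.

If $x\sim y$, then both variables move. For example, a constant $x$ has $v^1(x)=v^3(x)$, and these compare alike with $v^2(y)$. Neither outcome is equality, since that would make $y$ constant. Thus either
$$v^1(x)<v^2(y)<v^3(x)\quad\text{and}\quad v^1(y)<v^2(x)<v^3(y),$$
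and both variables increase, or all these inequalities are reversed and both decrease.

The relation $\sim$ is symmetric, and it is reflexive on moving variables. We check transitivity and convexity in the increasing case; for the other case, reverse the indices.

- If $x\sim y\sim z$, then $v^1(x)<v^2(y)<v^3(z)$ and $v^3(x)>v^2(y)>v^1(z)$. So $x\sim z$.
- If $x\sim z$ and $x\le y\le z$ in $t$, then $v^1(x)<v^2(y)$ and $v^2(x)>v^1(z)\ge v^1(y)$. So $x\sim y$.

Take the classes of $\sim$ as clusters. Let $X_c$ consist of the left variables of $C_c$ if $C_c$ increases, and of its right variables otherwise.

The left part of $v^1$ and the right part of $v^2$ form a valuation of $w$ of type $t^+$. Its output is $\varphi$, because the states at the cut agree. Since $w$ is accepted, $t^+\models\varphi$. Exchanging $v^1$ and $v^2$ gives $t^-\models\varphi$. ∎

## 5 Unique Over-approximation of Data Languages

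### Witnesses of Bounded Width

At a cut, put two left positions in the same *group* if their values compare alike with every value on the right. The *width* of a data word is the largest number of groups at any cut.

**Lemma 3.** *Let $\mathcal F$ be tame. From $\mathcal A$ one can compute $W$ such that every word of $L(\mathcal A)$ has the same shape as a word of $L(\mathcal A)$ of width at most $W$. If $\mathcal F$ is strongly tame, $W$ is polynomial in $|Q|$.*

*Proof.* By symmetry, assume (S) and (Lo). List the distinct values of a word in increasing order, and let $p_i$ be the first position carrying the $i$-th value. Call $\sum_i|p_{i+1}-p_i|$ the *tour length*.

Among the accepted words of the given shape, choose $w$ with as many distinct values as possible and, subject to this, with least tour length. Fix any cut.

*Step 1: few values occur on both sides.* Let $\alpha_1<\dots<\alpha_s$ be these *shared* values. Slightly lowering the left occurrences of $\alpha_i$ increases the number of values, so the resulting word is rejected. Runs do not depend on data. Hence some valuation $v^i$ satisfies its output before this change but not after it. Let $J_i$ be the set of variables to which $v^i$ gives the value $\alpha_i$.

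Colour each pair $i<j$ by the joint order type of $v^i,v^j$, together with the left variables, state at the cut, output and set $J$ of each of the two. Let $H$ be a monochromatic set with $|H|\ge3$. Its valuations are homogeneous and have a common set $J$. In the frame of Lemma 2, $J$ is a tie that is not free.

If $\mathcal F$ is strongly tame, this contradicts Lemma 1. Applying Ramsey's theorem separately to the indices with each state at the cut gives $s=O(|Q|)$.

In general, we use the following theorem [9]. For every number of colours there is $s_0$ such that each colouring of the pairs from $\{1,\dots,s_0\}$ has a monochromatic set $H$ with $|H|\ge\max(3,\min H)$. Such an $s_0$ can be found by exhaustive search.

Suppose $s\ge s_0$, and take such an $H$. By Lemma 2, a tie in a cluster below that of $J$ would give $|H|$ distinct shared values below $\alpha_{\min H}$. There are only $\min H-1$ such values, so the lower clusters have no ties. Remove them from the list of clusters. The new $t^+$ and $t^-$ are shuffles of the old frame, so by (S) we still have a $\varphi$-frame. Now $J$ lies in the lowest cluster, contradicting (Lo).

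In both cases we obtain a computable bound $s\le W_1$.

*Step 2: few alternations.* Label the values, in increasing order, by $\mathsf L$, $\mathsf R$ or $\mathsf S$, according to whether they occur only on the left, only on the right, or on both sides. A *window* is a factor $\mathsf R^a\mathsf L^b$, with $a,b\ge1$, that is preceded by $\mathsf L$ and followed by $\mathsf R$. Distinct windows are disjoint.

Exchange the two blocks of a window in the order of values. This preserves the number of values and replaces three edges of the tour by three edges with the same multiset of endpoints. All three old edges cross the cut, so their total length is the sum of the distances from these endpoints to the cut. Two of the new edges do not cross the cut, so the new total is strictly smaller. The modified word is therefore rejected.

For each window, choose a valuation whose output is falsified by the exchange. Record:

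- its left variables, its state at the cut and its output;
- the nonempty set $J$ of variables whose values lie in the window;
- for each variable, the shared value it takes, if any.

There are $O(|Q|(W_1+1)^k)$ records. If one record occurs more than a suitable constant number of times, Ramsey's theorem gives three homogeneous valuations with that record.

Apply Lemma 2 to them. The frame has no ties, because variables with shared values do not move. The set $J$ lies in one cluster, by Lemma 2(2) and the disjointness of windows. Hence the type after the exchange is a shuffle, contradicting (S). So there are at most $W_2=O(|Q|(W_1+1)^k)$ windows.

The groups correspond to the shared values and the maximal blocks of $\mathsf L$'s. In each of the at most $W_1+1$ maximal factors without $\mathsf S$, at most two such blocks lie outside windows. Thus $W=3W_1+W_2+2$ suffices. ∎

**Theorem 1.** *If $\mathcal F$ is tame, the shapes of $L(\mathcal A)$ form an effectively regular language. If $\mathcal F$ is strongly tame, they are accepted by a nondeterministic automaton whose states have polynomially many bits and whose transitions and final states can be checked in polynomial time.*

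*Proof.* The automaton guesses a total preorder on positions as it reads them. It maintains a partition of the past positions into at most $W$ blocks, each a union of consecutive classes. It stores:

- the number of blocks, and which blocks consist of a single class;
- the pointers seen so far, and the length counted up to $k$;
- the set of *summaries* of all partial valuations in the past positions.

A summary gives the state of $\mathcal A$ (or says that the run is undefined), the order type of the variables already placed, and the block of each. There are $O(|Q|W^k)$ possible summaries.

A new position either joins a block consisting of one class, or forms a new block between two blocks or at an end. This fixes its comparison with all past positions and determines the new set of summaries. The automaton may then merge adjacent blocks, and must leave at most $W$. It accepts if the shape is well formed and every summary with all variables placed has a state whose output its type satisfies.

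An accepting run defines the order type of a word in $L(\mathcal A)$. Conversely, a word in $L(\mathcal A)$ of width at most $W$ gives an accepting run whose blocks are its groups. Indeed, the next position compares alike with all members of a group, and existing groups never split. Lemma 3 completes the proof. ∎

### Constructing the Elastic Automaton

The *skeleton* of a symbolic word or valuation word is obtained by erasing all data and then all blanks. For a set $L$ of data words, let $V(L)$ be the set of all valuation words over members of $L$. Define an EQDA $\mathcal E(L)$ as follows.

- Its states are the empty word, which is initial, and the prefixes of skeletons of $V(L)$. There are finitely many, since a skeleton has length at most $|PV|+k$.
- A non-blank letter $a$ leads from $u$ to $ua$ whenever $ua$ is a state.
- State $u$ has a $\underline b$-loop if, in some word of $V(L)$, a blank follows a prefix with skeleton $u$.
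- The output of $u$ is the conjunction of all formulas of $\mathcal F$ that hold in every word of $V(L)$ with skeleton $u$.

**Lemma 4.** *For every order lattice, $\mathcal E(L)$ is a best approximation of $L$.*

*Proof.* By construction $V(L)\subseteq L_v(\mathcal E(L))$, so $L\subseteq L(\mathcal E(L))$.

Let $\mathcal B$ be an EQDA with $L\subseteq L(\mathcal B)$. Then $\mathcal B$ accepts all of $V(L)$. By elasticity, all prefixes of these words with skeleton $u$ lead $\mathcal B$ to one state $q_u$. The map $u\mapsto q_u$ preserves all transitions of $\mathcal E(L)$, including loops. The output of $q_u$ is one of the conjuncts of the output of $u$. Hence $L_v(\mathcal E(L))\subseteq L_v(\mathcal B)$, and the same inclusion follows for data languages. ∎

**Theorem 2.** *Let $\mathcal F$ be a fixed tame order lattice. For QDAs $\mathcal A,\mathcal B$ over $\mathcal F$, a best approximation of $L(\mathcal A)$ is computable and $L(\mathcal A)\subseteq L(\mathcal B)$ is decidable. If $\mathcal F$ is strongly tame, the first task takes time $2^{\mathrm{poly}(|\mathcal A|)}$ and the second takes polynomial space.*

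*Proof.* For a type $t$, let $S_t$ be the set of symbolic words of those members of $V(L(\mathcal A))$ that have type $t$.

Add new pointers $p_1,\dots,p_k$. Let $\mathcal A_t$ simulate $\mathcal A$, ignoring these pointers, and require that they lie at distinct positions. When $y_i$ lies at $p_i$ for all $i$, let it conjoin the literals describing $t$ to the output. This is a QDA over $\mathcal F$ of size $O(|\mathcal A|)$. Reading $p_i$ as $y_i$, its shapes are exactly $S_t$. So Theorem 1 gives an automaton for $S_t$.

The states, loops and outputs of $\mathcal E(L(\mathcal A))$ are determined by asking whether $S_t$ contains a word with one of three properties: it has a prefix with skeleton $u$; it has such a prefix followed by a blank; or it has skeleton exactly $u$. These are $2^{\mathrm{poly}(|\mathcal A|)}$ reachability tests.

Inclusion fails exactly when, for some $t$ and some word of $S_t$, the run of $\mathcal B$ is undefined or has an output violated by $t$. This is again a reachability test.

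For strongly tame lattices, each test takes polynomial space by Theorem 1 and Savitch's theorem, and hence exponential time. ∎

Appendix B shows that an exponential bound cannot be avoided for the first task.

## 6 Lattices That Are Not Tame

Throughout this section, $\mathcal F$ is not tame. Reversing the order in all outputs of a QDA preserves emptiness, so we may perform the reversal in Lemma 1 when it is needed. We first reduce failures of (S) to two forms.

**Lemma 5.** *If (S) fails, then one of the following holds for some $\varphi\in\mathcal F$.*

- **(A)** *There is a $\varphi$-frame with one cluster $X\uplus Z$, and a split of $Z$ into parts $Z'<Z''$, such that the shuffle $Z'<X<Z''$ violates $\varphi$.*
- **(B)** *There are a $\varphi$-frame and indices $c\ne c'$ such that $t^\sigma$ violates $\varphi$ whenever $\sigma_c=+$ and $\sigma_{c'}=-$.*

*Proof.* Suppose first that $B=\{\sigma:t^\sigma\models\varphi\}$ is a proper subset of $\{+,-\}^m$ for some $\varphi$-frame. Choose one with $m$ least; then $m\ge2$. Two members of $B$ that agree in some coordinate span a subcube contained in $B$. Indeed, after renaming parts, the clusters on which they differ give a smaller $\varphi$-frame.

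If $m=2$, or if $B$ contains only the constant vectors, then (B) holds. Otherwise, up to permuting coordinates and exchanging signs, $B$ contains a vector beginning with $(+,+,-)$. Combining it with $(-,\dots,-)$ puts in $B$ the two vectors whose only $+$ is in coordinate 1 or in coordinate 2. Combining these with $(+,\dots,+)$ gives all vectors with a $+$ in coordinate 1 or 2. Finally, each $(-,-,\tau)$ lies in the subcube spanned by $(+,-,\tau)$ and $(-,\dots,-)$. So $B$ is the whole cube, a contradiction.

Now suppose that every $t^\sigma$ of every $\varphi$-frame satisfies $\varphi$, and that (A) fails. We derive (S).

For one cluster, use induction on its size. We may assume that both parts are nonempty and, exchanging their names if necessary, that the given shuffle starts the cluster with the lowest class $x$ of $X$. Put $X'=X\setminus x$. Both $x<X'<Z$ and $x<Z<X'$ satisfy $\varphi$, the latter because (A) fails. The induction hypothesis for the cluster $X'\uplus Z$ now applies.

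For several clusters, fix a shuffle $s$. Let $s_c^\sigma$ agree with $s$ on the first $c$ clusters and with $t^\sigma$ elsewhere. If all $s_{c-1}^\sigma$ satisfy $\varphi$, then so do all $s_c^\sigma$, by the one-cluster case applied to $C_c$. Since $s_0^\sigma=t^\sigma$ and $s_m^\sigma=s$, we are done. ∎

### Synchronizing Events

Put $K=2k^2$ and $N=4K$. An *event* $e$ is a family of data registers $e[\ell,s]$, with *lanes* $1\le\ell\le2k$ and *slots* $1\le s\le N$. We also use global *separator* registers $\kappa[\ell,s]$ for $0\le\ell\le2k$ and $1\le s\le k$. An *instance* is a formula of $\mathcal F$ with registers substituted for its variables, repetitions being allowed.

Given a rational time $T(e)$ for each event, the *ideal assignment* orders the registers lexicographically by
$$e[\ell,s]\mapsto(2\ell-1,\,T(e),\,s),\qquad \kappa[\ell,s]\mapsto(2\ell,\,0,\,s).$$

We use three constraints, each a finite conjunction of instances.

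- $\mathrm{Same}(e,g)$ says that $e[\ell,s]=g[\ell,s]$ for all $\ell,s$.
- $\mathrm{Before}(e,g)$ says that $e[\ell,s]<g[\ell,s']$ for all $\ell,s,s'$.
- $\mathrm{Sync}(e,e';g,g')$, for four distinct events, is the conjunction of all instances over their registers and the separators that hold in the ideal assignment for each of these three timings:

$$\begin{aligned}
&T(e)=T(g)<T(e')=T(g'),\\
&T(e)<T(e')<T(g)<T(g'),\\
&T(g)<T(g')<T(e)<T(e').
\end{aligned}$$

Thus Sync is symmetric in its two pairs. An ideal assignment satisfies it whenever $[T(e),T(e')]$ and $[T(g),T(g')]$ have positive length and are *equal or disjoint*. The next lemma describes what it forces in an arbitrary assignment.

**Lemma 6.** *For every assignment of values to registers there is a pseudometric $\mathrm{dist}$ on events such that:*

1. *$\mathrm{Same}(e,g)$ implies $\mathrm{dist}(e,g)=0$;*
2. *$\mathrm{Before}(e,g)$ implies $\mathrm{dist}(e,g)=4$;*
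3. *$\mathrm{Sync}(e,e';g,g')$ and $\mathrm{dist}(e,g)\le3$ imply $\mathrm{dist}(e',g')\le1$.*

*Proof.* Since $\mathcal F$ contains all literals, Sync forces the lanes and separators into their ideal order. Within each lane it forces
$$e[1]<\dots<e[N]<e'[1]<\dots<e'[N],$$
and likewise for $g,g'$. We omit the lane when it is clear.

We turn frames into instances by assigning their clusters to consecutive lanes. The classes outside the clusters go, in order, on the appropriate separators. To *place* a set of variables on $k$ increasing registers is to put its classes on them in order.

*Case 1: (S) fails.* Apply Lemma 5 and assign cluster $i$ to lane $i$. The *relevant* lanes are lane 1 in case (A), and lanes $c,c'$ in case (B).

Let $K\cdot\mathrm{dist}(e,g)$ be the least $d\in\{0,\dots,N\}$ such that, in every relevant lane,
$$e[s]\le g[s+d]\quad\text{and}\quad g[s]\le e[s+d]\qquad(1\le s\le N-d).$$
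Composing inequalities gives the triangle inequality, and (1) and (2) are immediate.

Assume the hypotheses of (3). In each relevant lane, the first $k$ slots of $e$ lie below the last $k$ slots of $g$, since $k+3K\le N-k$. By symmetry, and since $2k\le K$, it suffices to refute $e'[s]>g'[s+2k]$ in a relevant lane. Suppose this inequality holds, and put
$$P=(e'[s],\dots,e'[s+k-1]),\qquad P'=(g'[s+k+1],\dots,g'[s+2k]).$$
The given assignment has $P'<P$, whereas the first ideal timing has $P<P'$.

In case (A), place $Z'$ on the first $k$ slots of $e$, $Z''$ on $P$, and $X$ on $P'$. The three timings give the types $t^-,t^-,t^+$, so this instance of $\varphi$ belongs to Sync. The given assignment has $Z'<X<Z''$ and violates it.

In case (B), we may assume that the lane in question is $c'$, because exchanging all $X_i$ with the $Z_i$ exchanges the roles of $c$ and $c'$. Place the clusters as follows.

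- Place $X_{c'}$ on $P$ and $Z_{c'}$ on $P'$.
- Place $X_c$ on the first $k$ slots of $e$ and $Z_c$ on the last $k$ slots of $g$.
- For any other cluster $i$, if $e[k]<g[3k+1]$ in lane $i$, place $X_i$ on $e[1..k]$ and $Z_i$ on $g[3k+1..4k]$. Otherwise place $X_i$ on $e[k+1..2k]$ and $Z_i$ on $g[2k+1..3k]$.

The three timings give $t^+,t^+,t^-$, so this instance belongs to Sync. The given assignment yields some $t^\sigma$ with $\sigma_c=+$ and $\sigma_{c'}=-$, and violates it.

*Case 2: (S) holds.* Let $K\cdot\mathrm{dist}(e,g)$ be the maximum, over all lanes, of the number of slots in which $e$ and $g$ differ. This is a pseudometric satisfying (1) and (2).

Assume the hypotheses of (3). Then $e$ and $g$ agree in at least $K\ge k$ slots of every lane. Suppose that $e'$ and $g'$ differ in more than $K$ slots of lane $\ell$. By symmetry, $e'[s]<g'[s]$ for $k^2$ of these slots.

Divide these slots, in order, into $k$ batches of $k$. We obtain a set $I$ of $k$ slots of one of two kinds:

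- *separated:* $e'[s]<g'[s']$ for all $s,s'\in I$;
- *paired:* $e'[s]<g'[s]<e'[s']<g'[s']$ for all $s<s'$ in $I$.

Indeed, if no batch is separated, then in each batch the first value of $g'$ is at most the last value of $e'$. The first slots of the batches are then paired.

Now use Lemma 1(2), taking its second frame if $\ell\le k$ and its first frame otherwise. Let $U$ be the non-free final segment, and let $C$ be its cluster. A frame has at most $k$ clusters, so we can assign them to consecutive lanes with $C$ on lane $\ell$.

Let $C'$ be the part of $C$ from the lowest tie of $U$ upwards. Its ties are exactly $U$. Assign its classes, in order, to slots of $I$, using $e'$ for $X$-variables and $g'$ for $Z$-variables. Assign all other classes in clusters, in order, to slots of their lanes where $e$ and $g$ agree, using $e$ for $X$-variables and $g$ for $Z$-variables.

The three timings give $t,t^+,t^-$, so this instance belongs to Sync. So does the instance obtained by exchanging $e,e'$ with $g,g'$. In the given assignment, these two instances yield two types that satisfy $\varphi$ and differ from $t$ only on crossing pairs within $C'$.

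If $I$ is separated, the two types show that $t$ with the single cluster $C'$ is a $\varphi$-frame. If $I$ is paired, they show that $t$ with the members of $U$ as clusters is a $\varphi$-frame. In either frame, every opening of $U$ is a shuffle. By (S), $U$ is free, a contradiction. ∎

### Simulating a Counter Machine

**Theorem 3.** *If an order lattice $\mathcal F$ is not tame, emptiness of the data language is undecidable for QDAs over $\mathcal F$, even with $PV=\emptyset$.*

*Proof.* We reduce from halting of deterministic two-counter machines started with empty counters [10].

Let the states be $0,\dots,M-1$, with $0$ initial. A halting state has no transitions. Every other state tests one counter and has a zero transition and a nonzero transition. A transition changes counter $a\in\{1,2\}$ by some $\delta_a\in\{-1,0,1\}$, and counters never become negative.

Write $q(\tau)$ and $n_a(\tau)$ for the state and counter values after $\tau$ steps. By enlarging the state set, we may assume that $2\tau+n_a(\tau)\equiv r_a(q(\tau))\pmod 4$ for known functions $r_a$. We represent counter $a$ by the *cell*
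$$j_a(\tau)=M\bigl(2\tau+n_a(\tau)\bigr)+q(\tau).$$
A transition from $q$ to $q'$ increases it by $\Delta_a=M(2+\delta_a)+q'-q$, and $0<\Delta_a<4M$.

A pair $(\tau,j)$ *enables* the zero transition of $q$ if $j=2M\tau+q$. It enables the nonzero transition of $q$ if $j\equiv q\pmod M$ and $j\ne2M\tau+q$.

*The constraints.* For $n\ge3$, take the following events, where $0\le\tau<n$, $0\le j<2Mn$ and $i\in\{0,1,2\}$:

- clock events $c_{\tau,i}$;
- counter events $h^a_{j,i}$ for $a=1,2$;
- four flag events $w,w',u,u'$ for each pair $(\tau,\rho)$, where $\rho$ is a transition.

Impose the constraints below whenever the events mentioned exist. In (C2)–(C4), the flags belong to $(\tau,\rho)$, the state $q$ is the source of $\rho$, and $\Delta_a$ refers to $\rho$.

- **(C0)** $\mathrm{Same}(c_{0,0},h^a_{0,0})$ for both $a$.
- **(C1)** $\mathrm{Sync}(c_{\tau,i},c_{\tau,i+1};h^a_{j,i},h^a_{j,i+1})$ for all $\tau,j,a$ and $i\in\{0,1\}$.
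- **(C2)** $\mathrm{Sync}(c_{\tau,0},w;h^a_{j,0},h^a_{j,1})$ if $q$ tests counter $a$ and $(\tau,j)$ enables $\rho$.
- **(C3)** $\mathrm{Sync}(w,w';c_{\tau,1},c_{\tau,2})$ and $\mathrm{Sync}(w,w';c_{\tau,1},u)$.
- **(C4)** $\mathrm{Sync}(u,u';c_{\tau,2},c_{\tau+1,0})$, and $\mathrm{Sync}(u,u';h^a_{j,2},h^a_{j+\Delta_a,0})$ for both $a$ and all $j\equiv Mr_a(q)+q\pmod{4M}$.
- **(C5)** $\mathrm{Before}(c_{\tau,0},h^a_{j,0})$ for all $\tau,a$ and all $j\ge2M(n-2)$.

*The QDA.* Lay out the separators, followed by $n$ rows of equal length. Row $\tau$ holds the clock and flag events with index $\tau$, and the counter events with $2M\tau\le j<2M(\tau+1)$. Store each register in $k$ positions, constrained to carry equal values. Variable $y_i$ of an instance uses the $i$-th copy, so repeated registers still give injective valuations.

The constraints refer only to offsets within rows, equality and bounded distances of rows, parity of rows, and the first and last rows. Hence, for each $\varphi\in\mathcal F$, the symbolic words on which $\varphi$ is imposed form an effectively regular set. The product of their automata outputs the conjunction of the imposed formulas, and *false* on words whose length does not fit the layout. This is a QDA over $\mathcal F$. Its data language is nonempty exactly when the constraints are satisfiable for some $n$.

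*If the machine does not halt, the constraints are unsatisfiable.* Suppose that an assignment satisfies them, and take dist from Lemma 6. We show that
$$\mathrm{dist}\bigl(c_{\tau,0},h^a_{j_a(\tau),0}\bigr)\le2\qquad(a=1,2)\tag{$*$}$$
up to and including the first $\tau$ at which some $j_a(\tau)\ge2M(n-2)$. All events involved exist, since $\Delta_a<4M$ and $j_a(\tau)\ge2M\tau$.

For $\tau=0$, use (C0). Assume $(*)$ at $\tau$. Abbreviate $h^a_{j_a(\tau),i}$ by $h^a_i$, and consider the flags of the transition taken at step $\tau$.

1. By (C1), $\mathrm{dist}(c_{\tau,i},h^a_i)\le1$ for $i=1,2$ and both $a$.
2. By (C2), $w$ is within distance 1 of $h^a_1$ for the tested counter $a$. So $\mathrm{dist}(w,c_{\tau,1})\le2$.
3. By (C3), $w'$ is within distance 1 of both $c_{\tau,2}$ and $u$. So $\mathrm{dist}(u,c_{\tau,2})\le2$, and $\mathrm{dist}(u,h^a_2)\le3$ for both $a$.
4. By (C4), $u'$ is within distance 1 of $c_{\tau+1,0}$ and of both $h^a_{j_a(\tau+1),0}$.

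This gives $(*)$ at $\tau+1$. At the last step, $(*)$ contradicts (C5).

*If the machine halts, the constraints are satisfiable.* Suppose it halts after $\theta$ steps. Choose $n$ with $j_a(\theta)<2M(n-2)$ for both $a$, and use the ideal assignment for the following times.

Put $T(c_{\tau,i})=3\tau+i$ for all $\tau$, and $T(h^a_{j_a(\tau),i})=3\tau+i$ for $\tau\le\theta$. Cells strictly between $j_a(\tau)$ and $j_a(\tau+1)$ receive times in $(3\tau+2,3\tau+3)$. Cells after $j_a(\theta)$ receive times in $(3n,3n+1)$. For each counter, choose these times to increase strictly with $(j,i)$ in lexicographic order.

Call $(\tau,\rho)$ *active* if $\rho$ is taken at step $\tau$. Its flags receive these times:

| | $w$ | $w'$ | $u$ | $u'$ |
|---|---|---|---|---|
| active | $3\tau+1$ | $3\tau+2$ | $3\tau+2$ | $3\tau+3$ |
| inactive | $3\tau+\frac13$ | $3\tau+\frac23$ | $3n+1$ | $3n+2$ |

Constraints (C0) and (C5) hold. We check that the two time intervals of each Sync are equal or disjoint.

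- In (C1), they are equal if $\tau\le\theta$ and $j=j_a(\tau)$, and disjoint otherwise.
- In (C2), they can meet only if $\tau\le\theta$ and $j=j_a(\tau)$. As $(\tau,j)$ enables $\rho$, the pair $(\tau,\rho)$ is then active and the intervals are equal.
- In (C3), active flags give equal intervals. Inactive flags have $T(w')<T(c_{\tau,1})$.
- In (C4), inactive flags give an interval after all clock and counter events. Active flags give $[3\tau+2,3\tau+3]$, which is also the clock interval and the counter interval for $j=j_a(\tau)$. Every other $j$ in that residue class gives a disjoint interval, because $\Delta_a<4M$.

So all constraints hold. ∎

We can now state the full classification.

**Theorem 4.** *For every fixed order lattice $\mathcal F$ on $k\ge2$ variables, the following are equivalent.*

1. *$\mathcal F$ is tame.*
2. *A best approximation of $L(\mathcal A)$ is computable from a QDA $\mathcal A$ over $\mathcal F$.*
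3. *Inclusion of data languages of QDAs over $\mathcal F$ is decidable.*
4. *Emptiness of data languages of QDAs over $\mathcal F$ is decidable.*

*If they fail, (2)–(4) already fail for $PV=\emptyset$.*

*Proof.* Theorem 2 shows that (1) implies (2) and (3). Clearly (3) implies (4), and Theorem 3 shows that (4) implies (1).

Assume (2). The empty set is the data language of an EQDA, so $L(\mathcal A)$ is empty exactly when its best approximation is. In a word longer than $k$, deleting a position without pointers preserves acceptance by an EQDA, since it only removes a self-loop from each relevant run. Thus a nonempty EQDA accepts a word of length at most $|PV|+k$, and there are finitely many shapes and order types to check. This gives (4). None of these reductions to emptiness adds pointers. ∎

**Future Work:** For tame lattices that are not strongly tame, our proof gives a computable bound but does not determine the complexity. We also leave open the corresponding classifications for lattices with arithmetic and for the tree automata of [2].

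## Appendix A

We classify some concrete lattices. A $(\varphi\wedge\psi)$-frame is both a $\varphi$-frame and a $\psi$-frame. It therefore suffices to check (S), (Lo) and (Hi) on formulas that generate the lattice under conjunction.

**Strongly tame lattices.** The literals, together with any formulas of the following forms, generate a strongly tame lattice:

1. $x\lhd_1z_1\vee\dots\vee x\lhd_rz_r$, where all $\lhd_i$ lie in $\{<,\le\}$ or all lie in $\{>,\ge\}$;
2. disjunctions of equalities;
3. disjunctions of disequalities and at most one strict inequality.

Every literal has one of these forms, so this covers the Cartesian lattices. Betweenness is a conjunction of two formulas of the first form.

For the first two forms, one of $t^+,t^-$ falsifies every disjunct on a crossing pair. So some disjunct on a non-crossing pair is true, and it remains true in all shuffles and openings.

For the third form, opening a tie preserves all true disequalities and strict inequalities. This gives (Lo) and (Hi). A disequality true in one shuffle is true in all shuffles. If there is no such disjunct, the strict inequality holds in both $t^+$ and $t^-$, so its pair is not crossing. This gives (S).

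**Boolean lattices.** The formula $\neg(y_1<y_2<y_3)$ violates (S). Take a cluster ordered $y_2<y_1<y_3$, with $X=\{y_2\}$ and $Z=\{y_1,y_3\}$. Hence the Boolean lattice is not tame for $k\ge3$. For $k=2$ it equals the Cartesian lattice.

**One-sided lattices.** For $k\ge4$, let
$$\varphi^\uparrow\;=\;\bigl(\max(y_1,y_2)<\min(y_3,y_4)\bigr)\wedge\bigl(y_1=y_2\Rightarrow y_3=y_4\bigr).$$
It is a conjunction of literals and an implication between equalities. All shuffles have the same equalities, so it satisfies (S).

In a $\varphi^\uparrow$-frame, the only possible crossing pairs among these four variables are $\{y_1,y_2\}$ and $\{y_3,y_4\}$. An opening can violate $\varphi^\uparrow$ only by separating $y_3$ from $y_4$ while keeping $y_1=y_2$. Since $t^+\models\varphi^\uparrow$, both pairs are then crossing. They lie in different clusters, as otherwise there would be further crossing pairs. So the opened tie is not in the lowest cluster, and (Lo) holds. The frame with exactly these two ties as clusters violates (Hi).

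Thus $\varphi^\uparrow$ and the literals generate a lattice that is tame but not strongly tame. The same holds for its mirror image $\varphi^\downarrow$. No lattice containing both formulas is tame. In particular, there is no largest tame lattice for $k\ge4$, and no order lattice containing $y_1=y_2\Rightarrow y_3=y_4$ is tame.

## Appendix B

**Proposition 1.** *For every fixed order lattice and every $r\ge k$, there is a QDA of size $O(r^2)$ such that every best approximation of its data language has at least $2^{r-k}$ states.*

*Proof.* Encode $u\in\{0,1\}^r$ by a shape $\langle u\rangle$ of length $2r$ that lists $r$ pairs of pointers, the order within the $i$-th pair giving $u_i$. Let $\langle v\rangle'$ be the same encoding over $2r$ other pointers.

Let $\mathcal A$ accept, with arbitrary data, the shapes $\emptyset^i\langle u\rangle\langle v\rangle'$ with $1\le i\le r$ and $u_i\ne v_i$. It needs to store only $i$, its place in the encoding, and a constant number of bits. So its size is $O(r^2)$.

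Let $\mathcal E$ be a best approximation. Deleting positions without pointers preserves acceptance, so $\mathcal E$ accepts the constant-data word of shape $\langle u\rangle\langle v\rangle'$ whenever $u\ne v$. It rejects this word when $u=v$, because an EQDA that ignores blanks and checks $u\ne v$ already over-approximates $L(\mathcal A)$.

For each $u$, choose a rejected valuation of $\langle u\rangle\langle u\rangle'$. Its run on the first half exists, since the same positions give an accepted valuation of $\langle u\rangle\langle v\rangle'$ for $v\ne u$. Record the state after the first half and the set of variables placed there.

If two distinct words $u,v$ had the same record, splicing their valuations would give a rejected valuation of $\langle u\rangle\langle v\rangle'$. Hence there are $2^r$ distinct records, and at least $2^{r-k}$ states. ∎
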